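\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\popl}{\mathcal{L}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Samp}{\mathrm{Samp}}
\newcommand{\Com}{\mathrm{Com}}
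\newcommand{\pp}{\mathsf{pp}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\ck}{\mathsf{ck}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Hard Learning from Label Proportions:\\ Waiting for Pure Bags Is Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Learning from Label Proportions (LLP), i.i.d.\ examples arrive in bags of size $k$, and the learner is told only how many labels in each bag are positive. The statistical cost of this aggregation is known to be polynomial in $k$. We show that its worst-case computational cost is exponential in $k$, and we determine the base of the exponential. Any supervised learner can be run on the bags whose labels happen to agree, at a cost of $O(\varepsilon^{1-k})$ bags per example for target error $\varepsilon$. Under standard cryptographic assumptions, no general method does much better. Assuming non-interactive zero-knowledge proofs and the hardness of Learning Parity with Noise (LPN) at noise rate $n^{-\gamma}$, we construct a class that is PAC learnable in polynomial time from $O(n/\varepsilon)$ examples, while every polynomial-time LLP learner needs $\widetilde\Omega(n^{\gamma}\varepsilon^{-k})$ bags. The bound holds for every bag size, for arbitrary output hypotheses, and for $\varepsilon$ down to about $n^{-\gamma}$. Consequently, efficient PAC learning survives aggregation if and only if $k=O(1)$, and efficient learning to a constant error survives if and only if $k=O(\log n)$.
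\end{abstract}

\section{Introduction}\label{sec:intro}

A supervised learner sees the label of every training example. In Learning from Label Proportions (LLP) it sees all the feature vectors, but these are grouped into \emph{bags}, and the labels of a bag are replaced by their average. The goal is still to classify single instances. Election returns and aggregated reports of ad conversions are typical sources of such data. The basic question about the model is what aggregation costs the learner.

For bags of $k$ i.i.d.\ examples, \citet{easy} gave an encouraging answer. Their \textsc{EasyLLP} method estimates any expected loss or gradient without bias, so that empirical risk minimization and stochastic gradient descent work on bags with an overhead polynomial in $k$. Later work sharpened the overhead \citep{li,busa25,lorne}. In particular, every class that is learnable from polynomially many examples is learnable from polynomially many bags of polynomial size, if running time is ignored.

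The same holds for running time whenever the supervised learner uses its data only to estimate expectations. It even holds for parities, the standard example of a class that needs more than expectations \citep{kearns}, because the number of positives in a bag, reduced modulo~$2$, is a linear equation in the unknown parity. This leads to the question we study: \emph{is every problem that is easy with individual labels also easy with label proportions?}

One reduction applies to every learner. Call a bag \emph{pure} if its label proportion is $0$ or $1$, and discard all other bags. This looks very wasteful. If a fraction $\varepsilon$ of the labels is positive, it waits $\varepsilon^{-k}$ bags for each pure positive bag. We prove that, in general, this dependence on $k$ and $\varepsilon$ is the best that an efficient algorithm can achieve.

\paragraph{Main contributions.} Our lower bounds rest on the hardness of Learning Parity with Noise (LPN) in dimension $n$ with noise rate $\tau$. They place no restriction on the form of the learner or of its output.
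\begin{enumerate}
\item Assuming LPN and non-interactive zero-knowledge proofs, we construct a class that is efficiently learnable under every distribution from $O(n/\varepsilon)$ examples, but for which efficient learners need $\widetilde\Omega(\tau^{-1}\varepsilon^{-k})$ bags (Theorem~\ref{thm:main}). Waiting for pure bags takes $O(n\varepsilon^{-k})$ bags. The ratio of the two bounds does not depend on $k$ or $\varepsilon$, and it is polylogarithmic at the lowest noise rates for which LPN is conjectured to be hard.

\item We deduce the exact range of bag sizes for which efficient LLP is as powerful as efficient supervised learning. It is $k=O(1)$ for PAC learning and $k=O(\log n)$ for constant error (Corollary~\ref{cor:threshold}). When $k=\omega(\log n)$, even an inverse polynomial advantage over random guessing is out of reach.

\item From LPN alone, we prove the same lower bound for an explicit family of distributions that Gaussian elimination learns from individual labels (Theorem~\ref{thm:det}). From LPN with a constant noise rate, we prove an exponential lower bound for a natural problem: a parity under the uniform distribution, when a third of its positive labels go unrecorded (Theorem~\ref{thm:parity}).

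\item Our main tool is a way to generate LPN noise together with the \emph{exact} sum of hidden labels that are correlated with it (Theorem~\ref{thm:deconv}). This is the central difficulty, since a reduction that knew the individual labels could solve LPN by itself.
\end{enumerate}

\paragraph{Related work.}
Early guarantees for LLP include \citet{quad} and \citet{yu}, and \citet{scott} relate LLP to learning with label noise. For i.i.d.\ bags, \citet{li} show that $\widetilde O(k^2d/\varepsilon)$ bags suffice to learn a realizable class of VC dimension $d$. \citet{busa25} and \citet{lorne} show that a bag is statistically worth about one example, for square loss and for general losses respectively. For general classes, these guarantees require an optimization or a search over the class.

Existing hardness results concern other tasks. \citet{fish} ask for a member of the class that matches the overall label proportion. \citet{saket21,saket22} and \citet{gs} prove that it is NP-hard to satisfy many bags from an adversarial collection with a hypothesis of a restricted form. Their results already apply to bags of size two, where the i.i.d.\ problem reduces to supervised learning. \citet{bsr} learn halfspaces efficiently from random bags of Gaussian instances. We know of no earlier separation of LLP with i.i.d.\ bags from efficient PAC learning. Cryptographic gaps between the sample complexities of efficient and inefficient supervised learners go back to \citet{dgr}.

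Our reduction produces LPN samples whose noise is dependent within a batch. \citet{ag} showed that such dependence can make LPN easy. The closest hardness result is that of \citet{gmr}, who treat batches in which every noise bit is nearly unbiased given the earlier ones, with running time and loss in bias exponential in the batch size. We need noise that is mostly zero, in batches of superlogarithmic size. They also point out that adding independent noise cannot produce every desired batch distribution. We quantify how close this approach comes for the distributions that arise from label counts.

Two further ingredients are borrowed. To encrypt a function of an unknown key, we combine the LPN-based scheme of \citet{acps} with a randomized encoding, as in \citet{applebaum}; the encoding comes from \citet{barrington} and \citet{kilian}. To make our class learnable under every distribution, we attach proofs to the outputs of a committed pseudorandom function, as in \citet{bg}. \citet{ak} and \citet{bz} certify examples in similar ways to separate other learning models.

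\section{Setup and Notation}\label{sec:setup}

All objects are indexed by a size parameter $n$, which we take to be large. A quantity is \emph{negligible}, written $\negl(n)$, if it is $n^{-\omega(1)}$. The instance space is $\cX=\{0,1\}^{\poly(n)}$. For a distribution $\cD$ on $\cX\times\{0,1\}$, the \emph{positive rate} is $p=\PP(y=1)$, and the \emph{risk} of a classifier $h$ is $\popl_\cD(h)=\PP(h(x)\ne y)$. We call $\cD$ \emph{realizable} by a class if $y=f(x)$ almost surely for some $f$ in the class.

A \emph{bag} of size $k$ from $\cD$ is a tuple $(x_1,\dots,x_k,j)$, where $(x_1,y_1),\dots,(x_k,y_k)$ are i.i.d.\ from $\cD$ and $j=\sum_iy_i$ is the \emph{count}. Its label proportion is $\alpha=j/k$. A learner draws at most $m$ independent bags and outputs a circuit $h$, which may be randomized. It is \emph{efficient} if it runs in time $\poly(n)$. The parameters $k$, $m$, $p$ and the target risk $\varepsilon$ may depend on $n$, and we always assume $k\le\poly(n)$.

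Distances between distributions are in total variation. Random choices with rational probabilities can be implemented up to an error $2^{-n}$, which we absorb in the negligible terms. We write $|u|$ for Hamming weight and $*$ for convolution over $\F^t$. Throughout,
\[
r=2\lceil\log_2^2 n\rceil ,
\]
so that $2^{-r/2}$ is negligible. The noise rate $\tau=\tau(n)\in[1/n,1/4]$ is a multiple of $2^{-n}$; a rate such as $n^{-\gamma}$ is understood to be rounded. An \emph{LPN sample} with secret $s\in\F^n$ is a pair $(a,\langle a,s\rangle+e)$, where $a\in\F^n$ is uniform and $e\sim\Ber(\tau)$ is independent of $a$.

\begin{assumption}[$\LPN_\tau$]
For uniform $s$, no polynomial-size circuit family distinguishes polynomially many LPN samples with secret $s$ from uniform elements of $\F^{n+1}$ with non-negligible advantage.
\end{assumption}

This assumption is standard for constant $\tau$ \citep{bfkl} and for $\tau=n^{-\gamma}$ with $0<\gamma<1$ \citep[see][]{alek}. It has been used with rates as low as $\tau=\Theta(\log^2(n)/n)$ \citep{blsv}.

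\section{Pure bags}\label{sec:pure}

We begin with the upper bound. That pure bags reveal individual labels is an old observation \citep[see][]{yu,bsr}. They do distort the class frequencies, and Algorithm~\ref{alg:pure} corrects this with the surrogate labels of \citet{easy}.\footnote{Proofs that do not appear in the main text are in Appendix~\ref{app:proofs}.}

\begin{algorithm}[ht]
\caption{Waiting for pure bags}\label{alg:pure}
\begin{algorithmic}[1]
\STATE \textbf{Input:} target risk $\varepsilon$, bag size $k\ge2$, a supervised learner that uses $M$ examples
\STATE Let $\widehat p$ be the average label proportion of $\lceil40k/\varepsilon\rceil$ bags
\STATE If $\min(\widehat p,1-\widehat p)\le\varepsilon(1-\frac1{2k})$, return the majority label as a constant classifier
\FOR{$t=1,\dots,M$, giving up if the loop needs more than $60M\varepsilon^{1-k}$ bags}
\STATE Draw a bag, and draw $y_t\sim\Ber(\alpha)$ where $\alpha$ is its label proportion
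\STATE Draw new bags until one has label proportion $y_t$, and let $x_t$ be its first instance
\ENDFOR
\STATE Return the output of the supervised learner on $(x_1,y_1),\dots,(x_M,y_M)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pure}
Let $0<\varepsilon<1/2$. Suppose that the supervised learner attains risk at most $\varepsilon$ on $\cD$ with probability at least $9/10$. Then Algorithm~\ref{alg:pure} attains risk at most $\varepsilon$ with probability at least $2/3$, using at most $\lceil40k/\varepsilon\rceil+60M\varepsilon^{1-k}$ bags.
\end{proposition}

\paragraph{Note about noise-tolerant learners.}
Learners that tolerate label noise need not wait, as one expects from \citet{bk} and \citet{scott}. Take two bags with proportions $\alpha,\alpha'$, and give the first instance $x_1$ of the first bag the label $1$ with probability
\[
\frac12+\frac{k\alpha-(k-1)\alpha'-1/2}{2k}\in[0,1].
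\]
Given $(x_1,y_1)$, this probability has mean $\frac12+\frac{y_1-1/2}{2k}$. We thus obtain an example with random classification noise of rate $\frac12-\frac1{4k}$. A class that is hard to learn from bags must therefore be hard to learn with noise, which explains why we start from LPN.

\section{Simulated bags}\label{sec:sim}

All our lower bounds turn LPN samples into bags. We first say what such a transformation has to do, and then develop the tool that builds it.

\subsection{Hardness from simulated bags}

\begin{definition}\label{def:sim}
Let $(\cD_s)_{s\in\F^n}$ be distributions with a common positive rate $p\le1/2$. A \emph{bag simulator} with errors $\delta_1,\dots,\delta_r$ is a polynomial-time algorithm that takes $k\le r$ and polynomially many samples in $\F^{n+1}$, and outputs $(x_1,\dots,x_k,j)$ such that:
\begin{enumerate}
\item[(S1)] the count $j$ is drawn independently of the samples;
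\item[(S2)] for every $s$, on LPN samples with secret $s$, the output is within $\delta_k$ of a bag from $\cD_s$;
\item[(S3)] on uniform samples, $(x_1,\dots,x_k)$ is uniform on $\cX^k$ and independent of $j$.
\end{enumerate}
We also require $\max_{r/2\le k\le r}\delta_k$ to be negligible.
\end{definition}

Any $k>r$ is a sum of $\lceil k/r\rceil$ integers in $[r/2,r]$. Concatenating simulated bags of these sizes and adding their counts extends the simulator to size $k$, with a negligible error that we also denote by $\delta_k$.

\begin{lemma}\label{lem:hard}
Assume $\LPN_\tau$, suppose that $(\cD_s)$ has a bag simulator, and let $\zeta\ge1/\poly(n)$. If $s$ is uniform and an efficient learner computes $h$ from $m$ bags of size $k$ from $\cD_s$, then
\[
\PP\bigl(\popl_{\cD_s}(h)\le p-\zeta\bigr)\le m\delta_k+\negl(n).
\]
\end{lemma}

\begin{proof}
We build a distinguisher for LPN. It runs the learner on $m$ simulated bags to obtain $h$. Having no labeled examples, it evaluates $h$ with the \textsc{EasyLLP} estimator. For a bag $(x_1,\dots,x_r,j)$ of size $r$, let $\widetilde y=j-(r-1)p$ and
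\[
\widetilde\ell=\widetilde y\,(1-h(x_1))+(1-\widetilde y)\,h(x_1).
\]
Then $|\widetilde\ell|\le r$. For a bag from any distribution with positive rate $p$, the difference $\widetilde y-y_1$ is centered and independent of $(x_1,y_1)$, so the mean of $\widetilde\ell$ is the risk of $h$. The distinguisher averages $\widetilde\ell$ over $\lceil nr^2/\zeta^2\rceil$ fresh simulated bags of size $r$, and accepts if the average is below $p-\zeta/2$.

On LPN samples, (S2) and Hoeffding's inequality show that it accepts with probability at least $\PP(\popl_{\cD_s}(h)\le p-\zeta)-m\delta_k-\negl(n)$.

Now let the samples be uniform. By (S1) and (S2), the count of a test bag is within $\delta_r$ of $\mathrm{Bin}(r,p)$. By (S3), the test bag is then within $\delta_r$ of a bag from $\mathrm{Unif}(\cX)\times\Ber(p)$. Every classifier has risk at least $p$ under this product distribution, so the distinguisher accepts with negligible probability. The claim follows from $\LPN_\tau$.
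\end{proof}

\subsection{Deconvolving the noise}

In our distributions each instance contains $t$ linear equations in $s$, and their noise $e\in\F^t$ is correlated with the label $y$. Write $\mu_y(e)$ for the joint probability of $(y,e)$. For $k$ independent pairs $(y_i,e_i)$, let $P_k$ be the law of $(\be,j)$, where $\be=(e_1,\dots,e_k)$ and $j=\sum_iy_i$.

The simulator receives equations with unknown noise of law $\nu=\Ber(\tau)^{\otimes t}$, and it can add noise of its own. Convolution with $\nu$ has a signed inverse. With $\eta=\tau/(1-2\tau)$, let
\[
\nu^{-1}(u)=(1+\eta)^{t-|u|}(-\eta)^{|u|}.
\]
One checks coordinate by coordinate that $\nu^{-1}*\nu$ is the point mass at $0$. The simulator would like to draw a label and an added noise vector according to
\[
w_y=\mu_y*\nu^{-1}.
\]
This is impossible when positive examples are noiseless, since $w_1$ is then a multiple of $\nu^{-1}$ and has negative entries. However, the simulator only has to report the count. For $\bu=(u_1,\dots,u_k)$, the relevant weights are
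\begin{equation}\label{eq:W}
W(\bu,j)=\sum_{y\in\{0,1\}^k:\,|y|=j}\ \prod_{i=1}^kw_{y_i}(u_i)=[z^j]\prod_{i=1}^k\bigl(w_0(u_i)+z\,w_1(u_i)\bigr),
\end{equation}
where $[z^j]$ extracts a coefficient. Almost all of the negative terms cancel in this sum, because of the following fact.

\begin{lemma}\label{lem:pos}
Let $0<\theta\le1$ and $\rho_1,\dots,\rho_k\ge-\theta$, and suppose that at least $v$ of the $\rho_i$ equal $1$. Then $[z^j]\prod_i(1+\rho_iz)\ge0$ for every $j\le v-\lfloor3k\sqrt\theta\rfloor$.
\end{lemma}

Suppose that $w_0+w_1$ is positive. It is then a probability distribution, since convolution with $\nu^{-1}$ preserves total mass. We define a law $Q_k$ for $(\bu,j)$ as follows. Draw $u_1,\dots,u_k$ independently from $w_0+w_1$, and then draw $j\in\{0,\dots,k\}$ with probability proportional to $\max(W(\bu,j),0)$.

\begin{theorem}\label{thm:deconv}
Suppose that $w_0>0$, $w_0+w_1>0$ and $w_1(0)>0$, and that for some $0<\theta\le1$,
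\[
\frac{w_1(u)}{w_0(u)}\ge-\theta\,\frac{w_1(0)}{w_0(0)}\qquad\text{for all }u\in\F^t.
\]
Let $(\bu,j)\sim Q_k$ and $\be'\sim\nu^{\otimes k}$ be independent. Then, for every $\lambda\ge1$, the distance between the law of $(\bu+\be',j)$ and $P_k$ is at most
\begin{equation}\label{eq:deconv}
\lambda^{\lfloor3k\sqrt\theta\rfloor-1}\Bigl(w_1(0)+\frac{w_0(0)}{\lambda}+\sum_{u\ne0}\bigl(w_0(u)+\lambda|w_1(u)|\bigr)\Bigr)^{k}.
\end{equation}
\end{theorem}

In our applications $w_0$ and $w_1$ are explicit functions of $|u|$. Hence $Q_k$ can be sampled in polynomial time: draw the weight of each $u_i$, then $u_i$ itself, and expand the product in \eqref{eq:W}.

\section{Parities with Label Proportions}\label{sec:parity}

Our first application is a parity whose positive labels sometimes go unrecorded. Let $x=(a,b)$ be uniform in $\F^n\times\F$. If $b\ne\langle a,s\rangle$, let $y=0$. If $b=\langle a,s\rangle$, let $y\sim\Ber(2/3)$. Call this distribution $\cD^{\oplus}_s$.

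The all-zero classifier has risk $1/3$, and the Bayes classifier $1+b+\langle a,s\rangle\in\F$ has risk $1/6$. Every positive example is a correct equation in $s$, so Gaussian elimination finds the Bayes classifier from $O(n)$ labeled examples. If no positive label were lost, $O(n)$ bags of any size would also suffice. The combination of lost labels and aggregation is hard.

\begin{theorem}\label{thm:parity}
Assume $\LPN_\tau$ for $\tau=2^{-10}$, and let $\zeta\ge1/\poly(n)$. For uniform $s$, an efficient learner with $m$ bags of size $k$ from $\cD_s^{\oplus}$ attains risk at most $1/3-\zeta$ with probability at most $m\cdot0.96^k+\negl(n)$.
\end{theorem}

\section{Noiseless Learning with Label Proportions}\label{sec:det}

We now make two improvements. To replace $0.96^k$ by the probability $p^k$ of a pure positive bag, we give the negative examples only slightly more noise than an LPN sample has. To make the label a function of the instance, we include in the instance an encryption of its label under $s$.

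\paragraph{The encryption.}
A bit $\xi$ is masked as $(B,\,Bs+e+\xi\one)$, where $B\in\F^{n\times n}$ is uniform, $e\sim\Ber(\tau)^{\otimes n}$, and $\one$ is the all-ones vector. Given $s$, a majority vote recovers $\xi$ except with probability $\exp(-n/8)$.

Fix a $5$-cycle $\sigma$ in the symmetric group $S_5$, and an encoding of $S_5$ by $7$ bits. Let $L=\poly(n)$ be the length specified in Appendix~\ref{app:det}. To compute $\Enc_s(y)$, draw $(g_1,\dots,g_L)\in S_5^L$ uniformly subject to $g_1\cdots g_L=\sigma^y$, and mask its $7L$ bits independently. Let $\Dec_s(c)=1$ if the bits recovered from $c$ encode $L$ permutations with product $\sigma$, and $\Dec_s(c)=0$ otherwise.

\begin{definition}\label{def:D}
Let $p$ be a multiple of $2^{-n}$ with $16r^4\tau\le p\le1/2$, and let $\beta=16r^2\tau$. To sample from $\cD_{s,p}$, draw $y\sim\Ber(p)$ and a uniform $A\in\F^{r\times n}$. If $y=1$, let $e=0$. If $y=0$, draw $e$ from $\Ber(\tau)^{\otimes r}*\Ber(\beta)^{\otimes r}$. Output $(x,y)$ with
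\[
x=(A,b,c)=\bigl(A,\ As+e,\ \Enc_s(y)\bigr).
\]
Let $f_s(A,b,c)=1$ if $As=b$ and $\Dec_s(c)=1$, and $f_s(A,b,c)=0$ otherwise.
\end{definition}

Whenever decryption is correct we have $y=f_s(x)$, so $f_s$ has risk at most $7L\exp(-n/8)$. Moreover, $n$ positive examples give $rn$ uniformly random noiseless equations, which determine $s$ except with probability $2^{n-rn}$. The supervised problem is therefore easy.

\begin{theorem}\label{thm:det}
Assume $\LPN_\tau$, let $p$ be as in Definition~\ref{def:D}, and let $\zeta\ge1/\poly(n)$. If $s$ is uniform and an efficient learner computes $h$ from $m$ bags of size $k$ from $\cD_{s,p}$, then
\[
\PP\bigl(\popl_{\cD_{s,p}}(h)\le p-\zeta\bigr)\le220\,r^2\tau\,m\,p^k+\negl(n).
\]
\end{theorem}

The construction is circular, since the labels reveal $s$ and $s$ reveals the labels. The proof handles this as follows. The simulator first obtains the equations and the count from Theorem~\ref{thm:deconv}. Given these, the positive examples should be a random $j$-subset of those with $e=0$. The simulator cannot identify such a subset, but it can write down a shallow circuit that computes one from $s$. The encryption is designed so that this circuit suffices to produce correct ciphertexts.

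\section{Generalization to Distribution-Free Learning}\label{sec:pac}

Theorem~\ref{thm:det} does not yet separate LLP from PAC learning. A PAC learner must handle every distribution, including those whose positive examples reveal only a few independent equations. To exclude these, we allow only a sparse pseudorandom set of instances to be positive, and let each instance carry a proof of membership.

\begin{assumption}[NIZK]\label{ass:nizk}
For every NP relation and polynomial statement length, there are efficient algorithms that generate a reference string $\crs$, prove statements from witnesses, and deterministically verify proofs, with the following properties.
\begin{itemize}
\item \emph{Completeness.} Honest proofs are accepted except with negligible probability.
\item \emph{Statistical soundness.} Except with negligible probability over $\crs$, no false statement has an accepted proof.
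\item \emph{Zero knowledge.} An efficient simulator generates a reference string with a trapdoor, and then produces each proof from the trapdoor and the statement alone. For any polynomially long list of true statements with witnesses, the real and the simulated reference string and proofs are indistinguishable to polynomial-size circuits.
\end{itemize}
\end{assumption}

These are multi-theorem non-interactive zero-knowledge proofs. They follow from certified trapdoor permutations \citep{fls}, from standard assumptions on bilinear groups \citep{gos}, or from Learning with Errors \citep{ps}. We can now state our main result.

\begin{theorem}\label{thm:main}
Assume $\LPN_\tau$ and NIZK. There is a class $\cC=(\cC_n)$ of Boolean functions with polynomial-size circuits for which the following holds.
\begin{enumerate}
\item[(a)] $\cC_n$ has a polynomial-time online learner that makes at most $n$ mistakes. Hence its VC dimension is at most $n$, and under every realizable distribution it can be learned to risk $\varepsilon$ with probability $9/10$ from $\lceil10n/\varepsilon\rceil$ examples, in time $\poly(n,1/\varepsilon)$.
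\item[(b)] Let $1\le k\le\poly(n)$ and $16r^4\tau\le\varepsilon\le1/2-1/\poly(n)$. Suppose that an efficient learner with $m$ bags of size $k$ attains risk at most $\varepsilon$ with probability $2/3$ under every distribution realizable by $\cC_n$. Then, for all large $n$,
\[
m\ge\frac{\varepsilon^{-k}}{1000\,r^2\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Assume NIZK, and $\LPN_\tau$ with $\tau=n^{-\gamma}$ for some constant $\gamma\in(0,1)$. Let $k=k(n)\le\poly(n)$.
\begin{enumerate}
\item Every class that is PAC learnable in time $\poly(n,1/\varepsilon)$ is learnable from bags of size $k$ in time $\poly(n,1/\varepsilon)$ if and only if $k=O(1)$.
\item Fix $\varepsilon\in(0,1/2)$. Every such class is efficiently learnable to risk $\varepsilon$ from bags of size $k$ if and only if $k=O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both ``if'' directions follow from Proposition~\ref{prop:pure}. Conversely, $1000r^2\tau\le1$ for large $n$, so an efficient learner for $\cC$ forces $\varepsilon^{-k}\le\poly(n)$. With $\varepsilon=n^{-\gamma/2}$ this gives $k=O(1)$. With constant $\varepsilon$ it gives $k=O(\log n)$.
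\end{proof}

\paragraph{Comparison to the upper bounds.}
For the class $\cC$, with $\tau=n^{-\gamma}$ and $\varepsilon$ as in Theorem~\ref{thm:main}(b), the picture is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Learner & Sample size & Source\\
\hline
Individual labels, efficient & $O(n/\varepsilon)$ examples & Theorem~\ref{thm:main}(a)\\
Bags, unbounded time & $\widetilde O(k^2n/\varepsilon)$ bags & \citet[Theorem 2]{li}\\
Bags, Algorithm~\ref{alg:pure} & $O(n\,\varepsilon^{-k})$ bags & Proposition~\ref{prop:pure}\\
Bags, any efficient learner & $\widetilde\Omega(n^{\gamma}\varepsilon^{-k})$ bags & Theorem~\ref{thm:main}(b)\\
\hline
\end{tabular}
\end{center}
The last two rows have the same dependence on $k$ and $\varepsilon$ for every $\gamma>0$. If LPN is hard at a rate $\tau=\mathrm{polylog}(n)/n$, they agree up to a polylogarithmic factor. A gap between the second and the last row appears already for bags of size two. For instance, with $\gamma=0.9$ and $\varepsilon=n^{-1/2}$, about $n^{1.5}$ bags contain enough information, while efficient learners need about $n^{1.9}$.

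\section{Conclusions}\label{sec:concl}

Under standard assumptions, label aggregation can multiply the sample size of efficient learners by nearly $\varepsilon^{1-k}$, which is the cost of discarding every bag that is not pure. The polynomial overhead of \textsc{EasyLLP} and its successors thus depends on the robustness of the algorithms they adapt, and it cannot be extended to all efficient learners. Since the count determines every symmetric function of the labels, our lower bounds also apply to noisy counts, thresholded counts and multiple-instance labels.

The results have limits. They are conditional, and the class in Theorem~\ref{thm:main} is built for the purpose. We do not know whether a familiar realizable class, such as the subspaces of $\F^n$, is equally hard, or whether LPN alone gives a distribution-free separation. Our lower bounds also leave open the case of target errors far below $\tau$, and the case in which the learner forms the bags after seeing the instances.

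\begin{thebibliography}{99}
\small

\bibitem[Alekhnovich(2003)]{alek}
Alekhnovich, M. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[Angluin \& Kharitonov(1995)]{ak}
Angluin, D. and Kharitonov, M. When won't membership queries help? \emph{J. Comput. Syst. Sci.}, 50(2), 1995.

\bibitem[Applebaum(2011)]{applebaum}
Applebaum, B. Key-dependent message security: Generic amplification and completeness. In \emph{EUROCRYPT}, 2011.

\bibitem[Applebaum et~al.(2009)]{acps}
Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}, 2009.

\bibitem[Applebaum et~al.(2025)]{lorne}
Applebaum, L., Dick, T., Gentile, C., Kaplan, H., and Koren, T. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.

\bibitem[Arora \& Ge(2011)]{ag}
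Arora, S. and Ge, R. New algorithms for learning in presence of errors. In \emph{ICALP}, 2011.

\bibitem[Barrington(1989)]{barrington}
Barrington, D.~A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.}, 38(1), 1989.

\bibitem[Bellare \& Goldwasser(1989)]{bg}
Bellare, M. and Goldwasser, S. New paradigms for digital signatures and message authentication based on non-interactive zero knowledge proofs. In \emph{CRYPTO}, 1989.

\bibitem[Blum \& Kalai(1998)]{bk}
Blum, A. and Kalai, A. A note on learning from multiple-instance examples. \emph{Machine Learning}, 30, 1998.

\bibitem[Blum et~al.(1993)]{bfkl}
Blum, A., Furst, M., Kearns, M., and Lipton, R. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem[Brahmbhatt et~al.(2023)]{bsr}
Brahmbhatt, A., Saket, R., and Raghuveer, A. PAC learning linear thresholds from label proportions. In \emph{NeurIPS}, 2023.

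\bibitem[Brakerski et~al.(2018)]{blsv}
Brakerski, Z., Lombardi, A., Segev, G., and Vaikuntanathan, V. Anonymous IBE, leakage resilience and circular security from new assumptions. In \emph{EUROCRYPT}, 2018.

\bibitem[Bun \& Zhandry(2016)]{bz}
Bun, M. and Zhandry, M. Order-revealing encryption and the hardness of private learning. In \emph{TCC}, 2016.

\bibitem[Busa-Fekete et~al.(2023)]{easy}
Busa-Fekete, R., Choi, H., Dick, T., Gentile, C., and Mu\~noz Medina, A. Easy learning from label proportions. arXiv:2302.03115, 2023.

\bibitem[Busa-Fekete et~al.(2025)]{busa25}
Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T., and Stemmer, U. Nearly optimal sample complexity for learning with label proportions. In \emph{ICML}, 2025.

\bibitem[Decatur et~al.(1999)]{dgr}
Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. \emph{SIAM J. Comput.}, 29(3), 1999.

\bibitem[Feige et~al.(1999)]{fls}
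Feige, U., Lapidot, D., and Shamir, A. Multiple noninteractive zero knowledge proofs under general assumptions. \emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem[Fish \& Reyzin(2017)]{fish}
Fish, B. and Reyzin, L. On the complexity of learning from label proportions. In \emph{IJCAI}, 2017.

\bibitem[Goldreich et~al.(1986)]{ggm}
Goldreich, O., Goldwasser, S., and Micali, S. How to construct random functions. \emph{J. ACM}, 33(4), 1986.

\bibitem[Golowich et~al.(2024)]{gmr}
Golowich, N., Moitra, A., and Rohatgi, D. On learning parities with dependent noise. arXiv:2404.11325, 2024.

\bibitem[Groth et~al.(2012)]{gos}
Groth, J., Ostrovsky, R., and Sahai, A. New techniques for noninteractive zero-knowledge. \emph{J. ACM}, 59(3), 2012.

\bibitem[Guruswami \& Saket(2024)]{gs}
Guruswami, V. and Saket, R. Hardness of learning Boolean functions from label proportions. arXiv:2403.19401, 2024.

\bibitem[H{\aa}stad et~al.(1999)]{hill}
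H{\aa}stad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28(4), 1999.

\bibitem[Kearns(1998)]{kearns}
Kearns, M. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.

\bibitem[Kilian(1988)]{kilian}
Kilian, J. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.

\bibitem[Li et~al.(2024)]{li}
Li, G., Chen, L., Javanmard, A., and Mirrokni, V. Optimistic rates for learning from label proportions. In \emph{COLT}, 2024. arXiv:2406.00487.

\bibitem[Naor(1991)]{naor}
Naor, M. Bit commitment using pseudorandomness. \emph{J. Cryptology}, 4(2), 1991.

\bibitem[Peikert \& Shiehian(2019)]{ps}
Peikert, C. and Shiehian, S. Noninteractive zero knowledge for NP from (plain) learning with errors. In \emph{CRYPTO}, 2019.

\bibitem[Quadrianto et~al.(2008)]{quad}
Quadrianto, N., Smola, A., Caetano, T., and Le, Q. Estimating labels from label proportions. In \emph{ICML}, 2008.

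\bibitem[Saket(2021)]{saket21}
Saket, R. Learnability of linear thresholds from label proportions. In \emph{NeurIPS}, 2021.

\bibitem[Saket(2022)]{saket22}
Saket, R. Algorithms and hardness for learning linear thresholds from label proportions. In \emph{NeurIPS}, 2022.

\bibitem[Scott \& Zhang(2020)]{scott}
Scott, C. and Zhang, J. Learning from label proportions: A mutual contamination framework. In \emph{NeurIPS}, 2020.

\bibitem[Yu et~al.(2014)]{yu}
Yu, F., Choromanski, K., Kumar, S., Jebara, T., and Chang, S.-F. On learning from label proportions. arXiv:1402.5902, 2014.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:pure}}

Let $q=\min(p,1-p)$. The estimate $\widehat p$ is an average of at least $40k^2/\varepsilon$ independent labels. By Chebyshev's inequality, with probability at least $9/10$,
\[
|\widehat p-p|\le\frac{\sqrt{q\varepsilon}}{2k}.
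\]
Assume this event. A label with probability $p'>\varepsilon$ has estimated frequency at least $p'(1-\frac1{2k})>\varepsilon(1-\frac1{2k})$. So if the algorithm returns a constant, that constant has risk at most $\varepsilon$. If instead it enters the loop, then $q\ge\varepsilon(1-1/k)$, because the estimation error is at most $\varepsilon/(2k)$ when $q\le\varepsilon$.

Consider the loop without its budget. Each $y_t$ has law $\Ber(p)$. The first instance of a bag with proportion $y_t$ has the conditional law of $x$ given $y=y_t$. Hence the pairs $(x_t,y_t)$ are i.i.d.\ from $\cD$. Since $(1-1/k)^{1-k}\le2.72$ and $\varepsilon^{1-k}\ge2$, the expected number of bags per iteration is
\[
1+p^{1-k}+(1-p)^{1-k}\le1+2q^{1-k}\le6\varepsilon^{1-k}.
\]
By Markov's inequality, the budget is exceeded with probability at most $1/10$. Including the failure of the supervised learner, the total failure probability is at most $3/10$. \qed

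\subsection{Proof of Lemma~\ref{lem:pos}}

We first treat $R(z)=(1+z)^v(1-\theta z)^{\ell}=\sum_jq_jz^j$ with $v+\ell\le k$. The coefficients $q_j$ are Krawtchouk polynomials, and we use their three-term recurrence. Differentiation gives
\[
(1+z)(1-\theta z)R'(z)=\bigl(v-\theta\ell-\theta(v+\ell)z\bigr)R(z).
\]
Let $d_j=j!\,q_j$, so that $d_0=1$, and set $d_{-1}=0$. Comparing the coefficients of $z^j$ yields
\begin{equation}\label{eq:rec}
d_{j+1}=\bigl(v-\theta\ell-(1-\theta)j\bigr)d_j-\theta j(v+\ell-j+1)\,d_{j-1}.
\end{equation}
Let $\kappa=k\sqrt\theta$. We show by induction that $d_{j+1}\ge\kappa d_j>0$ for all integers $0\le j\le v-3\kappa$.

Since $\theta\ell\le\kappa$, the coefficient of $d_j$ in \eqref{eq:rec} is at least $v-j-\kappa\ge2\kappa$. For $j=0$ the subtracted term vanishes. For $j\ge1$ we have $0\le\theta j(v+\ell-j+1)\le\kappa^2$, and $0<d_{j-1}\le d_j/\kappa$ by induction, so the subtracted term is at most $\kappa d_j$. This completes the induction. Thus $q_j\ge0$ for $j\le v-3\kappa+1$, and in particular for $j\le v-\lfloor3\kappa\rfloor$.

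In the general case, keep $v$ factors equal to $1+z$, and write every other factor as
\[
1+\rho_iz=(1-\theta z)+(\rho_i+\theta)z.
\]
Expanding expresses the product as a nonnegative combination of polynomials $z^{k-v-\ell}(1+z)^v(1-\theta z)^\ell$ with $0\le\ell\le k-v$. Each of them has nonnegative coefficients up to degree $v-\lfloor3\kappa\rfloor$. \qed

\subsection{Proof of Theorem~\ref{thm:deconv}}

Let $T$ be the operator that convolves a function of $(\bu,j)$ with $\nu^{\otimes k}$ in the variable $\bu$. The law of $(\bu+\be',j)$ is $TQ_k$. Since $w_y*\nu=\mu_y$, formula \eqref{eq:W} gives $TW=P_k$. As $T$ does not increase the $\ell_1$ norm, the distance to be bounded is at most $\frac12\|Q_k-W\|_1$.

Write $W=W^+-W^-$ for the positive and negative parts. For each $\bu$, the sum $\sum_jW(\bu,j)=\prod_i(w_0+w_1)(u_i)$ is the probability of $\bu$ under $Q_k$. Therefore
\[
Q_k(\bu,j)=W^+(\bu,j)\,\frac{\sum_{j'}W(\bu,j')}{\sum_{j'}W^+(\bu,j')}\le W^+(\bu,j).
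\]
It follows that $(Q_k-W)^+=W^-$. Both $Q_k$ and $W$ have total mass $1$, so
\[
\tfrac12\|Q_k-W\|_1=\sum_{\bu,j}W^-(\bu,j).
\]

It remains to bound this negative mass. Let $\Delta=\lfloor3k\sqrt\theta\rfloor$, and let $v(\bu)$ be the number of indices with $u_i=0$. Put $\rho=w_1(0)/w_0(0)>0$ and $\rho_i=w_1(u_i)/(\rho\,w_0(u_i))$. Then
\[
W(\bu,j)=\rho^j\Bigl(\prod_iw_0(u_i)\Bigr)\,[z^j]\prod_i(1+\rho_iz).
\]
We have $\rho_i\ge-\theta$ for all $i$, and $\rho_i=1$ when $u_i=0$. By Lemma~\ref{lem:pos}, $W(\bu,j)<0$ implies $j-v(\bu)+\Delta-1\ge0$. Since $\lambda\ge1$,
\begin{align*}
\sum_{\bu,j}W^-(\bu,j)
&\le\sum_{\bu}\sum_{y\in\{0,1\}^k}\lambda^{|y|-v(\bu)+\Delta-1}\prod_i|w_{y_i}(u_i)|\\
&=\lambda^{\Delta-1}\Bigl(\frac{w_0(0)+\lambda w_1(0)}{\lambda}+\sum_{u\ne0}\bigl(w_0(u)+\lambda|w_1(u)|\bigr)\Bigr)^k,
\end{align*}
which is \eqref{eq:deconv}. \qed

\subsection{Proof of Theorem~\ref{thm:parity}}

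Here $t=1$ and $e=b+\langle a,s\rangle$. Under $\cD_s^\oplus$ the pair $(y,e)$ is independent of $a$. Listing values at $0$ and at $1$, we have $\mu_1=(\frac13,0)$ and $\mu_0=(\frac16,\frac12)$. Hence
\[
w_1=\Bigl(\frac{1+\eta}3,\,-\frac\eta3\Bigr),\qquad w_0=\Bigl(\frac16-\frac\eta3,\ \frac12+\frac\eta3\Bigr),
\]
with $\eta=1/1022$. We have $w_0>0$ and $w_0+w_1=\frac12$. Moreover $w_1(0)/w_0(0)\ge2$ and $w_1(1)/w_0(1)\ge-2\eta/3$, so Theorem~\ref{thm:deconv} applies with $\theta=\eta/3$. For $\lambda=2$, the bound \eqref{eq:deconv} is at most
\[
\Bigl(2^{\sqrt{3\eta}}\Bigl(\frac{11}{12}+\frac{7\eta}6\Bigr)\Bigr)^k\le(1.04\cdot0.918)^k\le0.96^k.
\]
The simulator draws $(\bu,j)\sim Q_k$, reads samples $(a_i,b_i')$, and outputs the instances $x_i=(a_i,b_i'+u_i)$ with the count $j$. Properties (S1) and (S3) are immediate, and (S2) holds with $\delta_k=0.96^k$. Lemma~\ref{lem:hard} with $p=1/3$ gives the theorem. For $k>r$, its term $m\delta_k$ is negligible. \qed

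\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

The proof uses two lemmas. The first simulates the noise together with the count. For $\cD_{s,p}$ we have $t=r$ and
\[
w_1(u)=p\,(1+\eta)^{r-|u|}(-\eta)^{|u|},\qquad w_0(u)=(1-p)(1-\beta)^{r-|u|}\beta^{|u|}.
\]

\begin{lemma}\label{lem:noise}
For these weights and $k\le r$, the hypotheses of Theorem~\ref{thm:deconv} hold, and the distance in its conclusion is at most $220\,r^2\tau p^k$.
\end{lemma}

\begin{proof}
The condition $p\ge16r^4\tau$ gives $r\beta\le p/r$ and $4r^2\tau\le p/r$. We also have
\[
p\le w_1(0)\le\sum_u|w_1(u)|=p(1-2\tau)^{-r}\le p(1+4r\tau).
\]
Consequently,
\begin{equation}\label{eq:three}
w_1(0)\le p+\frac pr,\qquad\sum_{u\ne0}|w_1(u)|\le4r\tau p,\qquad\sum_{u\ne0}w_0(u)\le r\beta\le\frac pr.
\end{equation}
Next,
\[
\frac{w_1(u)}{w_0(u)}=\frac{w_1(0)}{w_0(0)}\Bigl(-\frac{\tau(1-\beta)}{\beta(1-\tau)}\Bigr)^{|u|},
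\]
so the ratio condition holds with $\theta=\tau/\beta=1/(16r^2)$. Since $w_0(0)\ge\frac12(1-r\beta)\ge\frac14$ and $w_1(0)\le1$, we get $w_1\ge-4\theta w_0$. Hence $w_0+w_1>0$.

For $k\le r$ we have $\lfloor3k\sqrt\theta\rfloor=0$. Take $\lambda=1/(4r^2\tau)$. Then $w_0(0)/\lambda\le p/r$, and \eqref{eq:three} gives $\lambda\sum_{u\ne0}|w_1(u)|\le p/r$. So \eqref{eq:deconv} is at most
\[
4r^2\tau\,p^k\Bigl(1+\frac4r\Bigr)^k\le4\exp(4)\,r^2\tau p^k\le220\,r^2\tau p^k.\qedhere
\]
\end{proof}

The second lemma simulates the ciphertexts. Let $k\le r$. Given pairs $(A_i,b_i)_{i\le k}$, a count $j$, and a linear order $\prec$ on $\{1,\dots,k\}$, define Boolean functions of $s$ by
\begin{equation}\label{eq:G}
G_i(s)=1\iff A_is=b_i\ \text{ and }\ \bigl|\{i'\prec i:A_{i'}s=b_{i'}\}\bigr|<j.
\end{equation}
Parities, conjunctions and thresholds of at most $n$ bits have explicit circuits of depth $O(\log n)$ over AND, OR and NOT gates of fan-in at most two. So there is a bound $D=O(\log n)$, depending only on $n$, such that a circuit of depth $D$ for $G_i$ can be constructed in polynomial time. We set $L=4^D$.

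\begin{lemma}\label{lem:enc}
There is a polynomial-time algorithm that takes a circuit $G\colon\F^n\to\{0,1\}$ of depth at most $D$ and $7Ln$ samples, and outputs a string $c$ with the following properties. On LPN samples with secret $s$, the string $c$ is distributed as $\Enc_s(G(s))$. On uniform samples, $c$ is uniform.
\end{lemma}

\begin{proof}
By the theorem of \citet{barrington}, one can compute in polynomial time $L=4^D$ instructions $(i_l,g_l^0,g_l^1)\in\{1,\dots,n\}\times S_5\times S_5$, padded with identities if necessary, such that the permutations $g_l(s)=g_l^{s_{i_l}}$ satisfy
\[
g_1(s)\cdots g_L(s)=\sigma^{G(s)}\qquad\text{for all }s.
\]
Following \citet{kilian}, draw $\psi_1,\dots,\psi_{L-1}$ uniformly from $S_5$, let $\psi_0=\psi_L$ be the identity, and put $g_l'(s)=\psi_{l-1}^{-1}g_l(s)\psi_l$. The product is unchanged. For fixed $s$, the map from $(\psi_1,\dots,\psi_{L-1})$ to $(g_1'(s),\dots,g_{L-1}'(s))$ is a bijection. So the new tuple is uniform among the tuples with product $\sigma^{G(s)}$.

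Each of its $7L$ bits is a known function of a single coordinate of $s$. It can thus be written as $\xi(s)=\langle a,s\rangle+\xi_0$ with known $a\in\F^n$ and $\xi_0\in\F$. We mask it as in \citet{acps}. Stack $n$ fresh samples as $(B',b')$, and output
\[
(B,b)=(B'+\one a^{\top},\ b'+\xi_0\one).
\]
If $b'=B's+e$, then $B$ is uniform and independent of $e$, and $b=Bs+e+\xi(s)\one$, as required. If $(B',b')$ is uniform, so is $(B,b)$. Both statements hold conditionally on $\psi_1,\dots,\psi_{L-1}$, and independently for the $7L$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $k\le r$, the simulator proceeds as follows.
\begin{enumerate}
\item Draw $(\bu,j)\sim Q_k$ and an independent uniformly random order $\prec$.
\item For each $i\le k$, stack $r$ fresh samples as $(A_i,b_i')$, and let $b_i=b_i'+u_i$.
\item For each $i\le k$, apply Lemma~\ref{lem:enc} to the function $G_i$ in \eqref{eq:G}, with fresh samples, to obtain $c_i$.
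\item Output the instances $x_i=(A_i,b_i,c_i)$ and the count $j$.
\end{enumerate}
Property (S1) is clear. On uniform samples, the pairs $(A_i,b_i)$ are jointly uniform given $(\bu,j)$, and the $c_i$ are jointly uniform given everything drawn in the first two steps. This is (S3).

For (S2), fix $s$, and let $e_i=b_i+A_is$ and $Z=\{i:e_i=0\}$. The matrices $A_i$ are uniform and independent of $(\be,j)$. By Lemma~\ref{lem:enc}, the output is obtained from $(\be,j)$ by the following random map. Draw the $A_i$ and $\prec$. Let $S$ consist of the first $\min(j,|Z|)$ elements of $Z$. Encrypt $1$ for $i\in S$ and $0$ for $i\notin S$, independently. By Lemma~\ref{lem:noise}, it suffices to show that this map sends $P_k$ to the law of a true bag.

In a true bag, the probability that the noise is $\be$ and the set of positive examples is $S$ equals
\[
p^{|S|}\,\mu_0(0)^{|Z|-|S|}\prod_{i\notin Z}\mu_0(e_i)
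\]
if $S\subseteq Z$, and zero otherwise. So, given $(\be,j)$, we have $|Z|\ge j$, and the positive set is a uniform $j$-subset of $Z$. This is exactly how the map selects $S$. Given $\be$ and $S$, the matrices and the ciphertexts also have the same law in both cases. Thus (S2) holds with $\delta_k=220r^2\tau p^k$.

Since $p\le1/2$, this error is negligible for $k\ge r/2$. The theorem now follows from Lemma~\ref{lem:hard}, whose term $m\delta_k$ is negligible when $k>r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The class.}
Let $\Samp(s,p,\tau;\omega)$ be a polynomial-time algorithm that generates the instance $x=(A,b,c)$ of Definition~\ref{def:D} from coins $\omega\in\{0,1\}^N$, where $N=\poly(n)$. It uses the first $rn$ coins as the entries of $A$. For uniform $\omega$, the pair $(x,f_s(x))$ is within a negligible distance of $\cD_{s,p}$. We need three more objects.
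\begin{itemize}
\item A pseudorandom function $F_K\colon\{0,1\}^{r/2}\to\{0,1\}^N$ with security parameter $n$.
\item A commitment scheme $\Com_{\ck}$ with a public random key $\ck$. It is computationally hiding. Except with negligible probability over $\ck$, no commitment can be opened to two different messages.
\item An $n$-wise independent function $H\colon\{0,1\}^{r/2}\to\{0,1\}^N$, for example a random polynomial of degree less than $n$ over $\mathbb F_{2^N}$.
\end{itemize}
The first two exist because $\LPN_\tau$ implies one-way functions \citep{hill,ggm,naor}.

We apply Assumption~\ref{ass:nizk} to the following NP relation. A statement $(\ck,\com,H,i,x)$ is true if $\com$ can be opened under $\ck$ to a message $(s,p,\tau,K)$ such that
\begin{equation}\label{eq:stmt}
x=\Samp\bigl(s,p,\tau;\,F_K(i)\oplus H(i)\bigr).
\end{equation}
A \emph{public parameter} is a tuple $\pp=(\crs,\ck,\com,H)$. The instances of our class have the form $\bar x=(\pp',i,x,\pi)$, with an \emph{index} $i\in\{0,1\}^{r/2}$. Call $\bar x$ \emph{valid for $\pp$} if $\pp'=\pp$ and the verifier accepts $\pi$ as a proof of $(\ck,\com,H,i,x)$ under $\crs$. Define
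\[
f_{\pp,s}(\bar x)=1\iff\bar x\text{ is valid for }\pp\ \text{ and }\ f_s(x)=1.
\]
Call $\pp$ \emph{good} if there are strings $x^{(i)}=(A^{(i)},b^{(i)},c^{(i)})$, one for each index, such that:
\begin{enumerate}
\item[(G1)] every instance $(\pp,i,x,\pi)$ that is valid for $\pp$ has $x=x^{(i)}$;
\item[(G2)] for any $n$ distinct indices, the stacked matrices $A^{(i)}$ have rank $n$.
\end{enumerate}
The class is $\cC_n=\{f_{\pp,s}:\pp\text{ good},\ s\in\F^n\}$.

\paragraph{Proof of (a).}
The online learner predicts $0$ until it sees a positive example, from which it reads $\pp$. It stores the positive examples that it has seen. It predicts $1$ exactly when the instance is valid for $\pp$ and has the index of a stored example. By (G1), such a prediction is correct. Hence every mistake occurs on a positive example with a new index.

After $n$ mistakes the learner holds the equations $A^{(i)}s=b^{(i)}$ for $n$ distinct indices. By (G2) they determine $s$. The learner computes $s$ by Gaussian elimination, and predicts with $f_{\pp,s}$ from then on.

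A mistake bound of $n$ implies that the VC dimension is at most $n$. For the batch guarantee, run the learner on $M=\lceil10n/\varepsilon\rceil$ examples, and output the classifier that it used in a uniformly random round. The expected risk is at most $n/M\le\varepsilon/10$, and Markov's inequality gives the claim.

\paragraph{Proof of (b).}
Let $\zeta=\frac12\min(\frac12-\varepsilon,\frac\varepsilon k)$, which is at least $1/\poly(n)$. Choose a multiple $p$ of $2^{-n}$ in $[\varepsilon+\zeta,\varepsilon+2\zeta]$. Then $16r^4\tau\le p\le1/2$, and $p^k\le\varepsilon^k(1+1/k)^k\le2.72\,\varepsilon^k$.

We generate a random learning problem. Draw $s$, $K$, $H$, $\ck$ and $\crs$ independently, and let $\com$ be a commitment to $(s,p,\tau,K)$. To draw an example, pick $i$ uniformly, define $x$ by \eqref{eq:stmt}, let $\pi$ be an honest proof, and label $(\pp,i,x,\pi)$ by $f_{\pp,s}$.

We claim that $\pp$ is good except with negligible probability. Let $x^{(i)}$ be the right-hand side of \eqref{eq:stmt}. Soundness and the binding of the commitment give (G1). For (G2), fix $K$ and $n$ distinct indices. Over the choice of $H$, the stacked matrix is uniform in $\F^{rn\times n}$, so it has a nonzero kernel with probability at most $2^{n-rn}$. There are at most $2^{rn/2}$ sets of indices, so (G2) fails with probability at most $2^{n-rn/2}$. This proves the claim.

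The problem is therefore realizable by $\cC_n$ except with negligible probability. The given learner attains risk at most $\varepsilon\le p-\zeta$ on it with probability at least $2/3-\negl(n)$.

Consider the following efficient experiment. Generate the problem and draw $mk+\lceil n/\zeta^2\rceil$ examples. Group the first $mk$ into bags, and run the learner to obtain $h$. Accept if the error rate of $h$ on the remaining examples is at most $p-2\zeta/3$. By Hoeffding's inequality, the experiment accepts with probability at least $2/3-\negl(n)$. We now make five changes in order, each of which alters this probability by a negligible amount.
\begin{enumerate}
\item Label each example by $f_s(x)$. By completeness, no label changes except with negligible probability.
\item Use the zero-knowledge simulator to produce $\crs$ and all the proofs. The statements are true, and they and their witnesses are chosen independently of $\crs$, so zero knowledge applies.
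\item Let $\com$ be a commitment to the all-zero message. Its opening is no longer used, so hiding applies.
\item Replace $F_K$ by a uniformly random function. The key $K$ now enters only through evaluations of $F_K$, so pseudorandomness applies.
\item Draw the pair $(x,y)$ of each example from $\cD_{s,p}$, independently of the indices and of $\pp$. Two examples share an index with probability at most $\poly(n)2^{-r/2}$. When the indices are distinct, the coins given to $\Samp$ were already independent and uniform.
\end{enumerate}

In the final experiment, $\pp$ and the trapdoor are independent of $s$. Each instance $\bar x$ arises from $x$ by an independent application of an efficient random map $\varphi$, which picks an index and attaches $\pp$ and a simulated proof.

This gives an efficient learner for $\cD_{s,p}$. It generates $\pp$ and the trapdoor, applies $\varphi$ to every instance in its $m$ bags, runs the given learner to obtain $h$, and outputs the randomized classifier $h\circ\varphi$. If this classifier has risk above $p-\zeta/3$, the final experiment accepts with negligible probability, again by Hoeffding's inequality. So its risk is at most $p-\zeta/3$ with probability at least $2/3-\negl(n)$. Theorem~\ref{thm:det} now gives
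\[
\frac23-\negl(n)\le220\,r^2\tau\,m\,p^k\le600\,r^2\tau\,m\,\varepsilon^k.
\]
For large $n$ the left-hand side is at least $3/5$, and hence $m\ge\varepsilon^{-k}/(1000\,r^2\tau)$. \qed

\end{document}
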